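\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diam}{\operatorname{diam}_2}
\newcommand{\dist}{\operatorname{dist}_2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\eps}{\varepsilon}

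\title[Adaptive confidence sets under weak overlap]{Adaptive Confidence Sets for Binary Regression under Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider honest adaptive $L^2(dx)$ confidence sets in binary regression on $[0,1]^d$ when the unknown design density $g$ may vanish and may be unbounded. Given known bounds $0<c\le g\le C$, Aronow and Lopatto obtained adaptation from smoothness $s$ to smoothness $2s$. We construct a ball whose finite-sample coverage needs only a bound on $\norm g_q$ for some $q>1$, and no condition on $g$ if $s>d/2$. When $1/g\in L^p$ for an unknown $p>1$, its diameter adapts up to smoothness $ws$, for an explicit factor $w\le2$ which we show to be optimal. For every $s>d/4$, the full factor of two and the usual separation rates hold under moment conditions alone. For $s>d/2$, a design permits the factor of two if and only if $1/g\in L^2$. Both smoothness thresholds are sharp.
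\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

A confidence set for a function of unknown smoothness should cover every admissible function, and should be small when the function happens to be smooth. In regression, the extent to which these demands can be reconciled also depends on where the covariates fall. This paper determines that dependence for designs that are sparse in some places and concentrated in others.

The data are $n$ independent pairs $(X_i,Y_i)$ with
\[
 X_i\sim g,\qquad Y_i\mid X_i\sim\operatorname{Bernoulli}(f(X_i)),
\]
where $g$ is an unknown density on $\X=[0,1]^d$. Error in $f$ is measured in $L^2(dx)$. For a well-behaved design, a function of smoothness $\beta$ can be estimated at the rate
\[
 \eps_n(\beta)=n^{-\beta/(2\beta+d)}.
\]
A set that is honest over smoothness $s$ can match this rate for $s\le\beta\le2s$. To go further, one must delete the rough functions within distance of order $\eps_n(2s)$ of the smoother class.

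Mukherjee and Sen \cite{MS} established these two regimes for smooth $g$. Aronow and Lopatto \cite[Theorem~1.1]{AL} removed the smoothness assumption. They require known constants $c,C$ with
\begin{equation}\label{eq:overlap}
 0<c\le g\le C<\infty .
\end{equation}

\subsection{The weak-overlap obstacle and our contribution}

The method of \cite{AL} estimates the norm of a projection of $(f-a)g$, where $a$ is a pilot estimator, and removes the weight $g$ by a coercivity inequality. Both $1/c$ and $C/c$ enter the radius. Coverage is therefore guaranteed only if these constants are correctly specified, and a continuous density with a single zero is excluded.

We drop the lower bound on $g$ from the coverage guarantee altogether. We replace the upper bound by $\norm g_q\le C$, and drop that too when $s>d/2$. If $1/g\in L^p$, our set has diameter of order $\eps_n(\min\{\beta,w(s)s\})$, without knowledge of $\beta$ or $p$, where
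\begin{equation}\label{eq:w}
 \frac1{w(s)}=\max\left\{\frac12,\ \frac1p+\Bigl(1-\frac{2s}d\Bigr)_+\frac{1+1/(pq)}{1-1/q}\right\}.
\end{equation}
(One boundary case carries a logarithm.) Lower bounds show that $w(s)$ cannot be increased. Three consequences describe the role of \eqref{eq:overlap}.
\begin{itemize}
\item For $s>d/2$, the conclusions of \cite{AL} need only $1/g\in L^2$. The factor of two fails at every design violating this condition, even a known one.
\item For $d/4<s\le d/2$, they hold with finite $p$ and $q$. Some upper restriction on $g$ is necessary.
\item For $s\le d/4$, the known lower bound on $g$ cannot be replaced by any finite moment bound on $1/g$.
\end{itemize}

\subsection{The key idea: reconstruction on a random partition}

We refine a dyadic partition for as long as the design points fill its cubes. On each final cube we fit a polynomial to a bounded number of well-spread observations. The fit is stable whatever the design, and it approximates $f$ rather than $fg$.

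Let $v(x)$ be the volume of the cube containing $x$. This function is observed, and it controls both the bias of the fit and the covariance of its projections. We can therefore compute a valid radius from $v$. Overlap enters only when we ask how large that radius is, through the inequality
\[
 \Ep\int v^p\lesssim n^{-p}\int g^{-p}.
\]
For $s\le d/2$, the Besov norm does not control point values. The design may then sit on small sets where $f$ is atypical. This produces the second summand in \eqref{eq:w}.

\subsection{Related literature}

The factor of two, and the use of an estimate of the pilot's loss as a radius, appear in Juditsky and Lambert-Lacroix \cite{JL}, Cai and Low \cite{CL}, and Robins and van der Vaart \cite{RV}. The separated classes follow Bull and Nickl \cite{BN}. The closest work is \cite{AL}. We take from it the model, the function classes, and the use of an inner product between two independent blocks.

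Estimation under vanishing designs was studied pointwise by Ga\"iffas \cite{Ga}. For known $g$, global rates were obtained by Chesneau \cite{Ch} and by Antoniadis, Pensky, and Sapatinas \cite{APS}; there integrability of $1/g$ is the relevant condition. Our problem is also one of covariate shift, with target-to-source ratio $1/g$. Estimation under moment conditions of this kind is treated in \cite{MPW,Za}. Hou and Xia \cite{HX} build bootstrap confidence balls for functions in a fixed reproducing kernel Hilbert space when the ratio is known. These papers do not determine the range of honest adaptation.

Polynomial reproduction on cubes adapted to the gaps of a point set comes from noiseless recovery; see Krieg and Sonnleitner \cite{KS} and Krieg, Novak, and Sonnleitner \cite{KNS}. Interpolating irregular data before smoothing them is also an established device \cite{KoS}. Our pilot uses Lepski's method \cite{Le}. The lower bounds use Ingster's random signs \cite{IS} and moment matching of the kind used for support size by Wu and Yang \cite{WY}. Moment matching by interpolation was applied to variance estimation under rough designs in \cite{AL2}. Proposition~\ref{prop:upper-needed} uses a resampling argument similar to that of Barber \cite{Ba}.

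\subsection{Model, function spaces, and main result}

Fix $0<\beta_-\le\beta_+<S$ and $M>0$. Decreasing $S$ slightly, we may assume that it is not an integer. As in \cite{AL}, take a boundary-corrected tensor wavelet basis \cite{CDV} whose regularity and number of vanishing moments exceed $S$. Let $\Delta_*$ project onto its scaling space at the coarse level $J_0$, and let $\Delta_j$ project onto its wavelets at level $j$. Put
\[
 \norm h_{(s)}=2^{J_0s}\norm{\Delta_*h}_2+\sup_{j\ge J_0}2^{js}\norm{\Delta_jh}_2,
 \qquad
 \F_s=\{f:0\le f\le1,\ \norm f_{(s)}\le M\}.
\]
These are the $B^s_{2,\infty}$ classes of \cite{AL}, and they decrease in $s$. For $1<q\le\infty$ and $1<p<\infty$, define classes of probability densities by
\[
 \G^q(C)=\{g:\norm g_q\le C\},\qquad
 \G^q_p(A,C)=\{g\in\G^q(C):\norm{1/g}_p\le A\}.
\]
Thus $\G^q(\infty)$ contains all densities, and \eqref{eq:overlap} implies $g\in\G^q_p(1/c,C)$ for all $p,q$. With $w$ as in \eqref{eq:w}, set
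\[
 \varrho_n(s)=\eps_n(w(s)s).
\]
We call $s$ \emph{exceptional} if $s=d/2$ and $p\le2$. Let $\bar\varrho_n(s)=\varrho_n(s)\log n$ in that case, and $\bar\varrho_n(s)=\varrho_n(s)$ otherwise.

If $\beta_-<w(\beta_-)\beta_-<\beta_+$, let $s_1=\beta_-$ and $s_{j+1}=w(s_j)s_j$. Since $w$ is nondecreasing, there is an $N$ with $s_N<\beta_+\le s_{N+1}$. For $L>0$, define
\begin{gather*}
 \mathcal S_j=\{f\in\F_{s_j}:\dist(f,\F_{s_{j+1}})\ge L\bar\varrho_n(s_j)\}\quad(j<N),
 \qquad \mathcal S_N=\F_{s_N},\\
 \F_n^{\rm sep}(L)=\mathcal S_1\cup\dots\cup\mathcal S_N .
\end{gather*}

\begin{theorem}\label{thm:main}
Fix $0<\alpha<1$, $1<q\le\infty$, and $1\le C<\infty$. If $\beta_->d/2$, the value $C=\infty$ is also allowed.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are random balls $C_n$ such that, for every $n\ge3$,
\[
 \inf_{f\in\F_{\beta_-},\ g\in\G^q(C)}\Pp_{f,g}(f\in C_n)\ge1-\alpha .
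\]
For the same balls and all $1<p<\infty$, $1\le A<\infty$, and $\alpha'>0$, there is $K<\infty$ with
\[
 \limsup_{n\to\infty}\sup_{\substack{\beta\in[\beta_-,\beta_+],\ f\in\F_\beta\\ g\in\G^q_p(A,C)}}
 \Pp_{f,g}\bigl(\diam(C_n)>K\max\{\eps_n(\beta),\bar\varrho_n(\beta_-)\}\bigr)\le\alpha'.
\]
\item Fix $1<p<\infty$ with $\beta_-<w(\beta_-)\beta_-<\beta_+$. For each $L>0$ there are random balls $C_n$ such that, for every $n\ge3$,
\[
 \inf_{f\in\F_n^{\rm sep}(L),\ g\in\G^q(C)}\Pp_{f,g}(f\in C_n)\ge1-\alpha .
\]
For all $1\le A<\infty$ and $\alpha'>0$, there are $L_0,K<\infty$ such that, if $L\ge L_0$,
\[
 \limsup_{n\to\infty}\sup_{\substack{\beta\in[\beta_-,\beta_+],\ f\in\F_n^{\rm sep}(L)\cap\F_\beta\\ g\in\G^q_p(A,C)}}
 \Pp_{f,g}\bigl(\diam(C_n)>K\eps_n(\beta)\bigr)\le\alpha'.
\]
If one of $s_1,\dots,s_N$ is exceptional, $K$ is replaced here by $K\log n$.
\end{enumerate}
\end{theorem}

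When $w(\beta_-)=2$, the grid and the radii $\varrho_n(s_j)$ are those of \cite{AL}. The balls built for $L_0$ also serve for all larger $L$, since $\F_n^{\rm sep}(L)$ decreases in $L$. This gives the following.

\begin{corollary}\label{cor:AL}
Suppose that $(\beta_-,p)\ne(d/2,2)$ and
\begin{equation}\label{eq:threshold}
 \frac1p+\Bigl(1-\frac{2\beta_-}d\Bigr)_+\frac{1+1/(pq)}{1-1/q}\le\frac12 .
\end{equation}
Then both parts of \cite[Theorem~1.1]{AL} hold with \eqref{eq:overlap} weakened to $g\in\G_p^q(A,C)$. Moreover, coverage holds in finite samples over all of $\G^q(C)$.
\end{corollary}

For every $\beta_->d/4$, condition \eqref{eq:threshold} holds with some finite $p,q$. For $\beta_->d/2$ it reads $p\ge2$. For $d/4<\beta_-<d/2$ and $q=\infty$, it reads $p\ge2d/(4\beta_--d)$.

\begin{remark}
Among sets honest over $\G^q(C)$, the radius $\varrho_n(s)$ is a lower bound up to a constant if $s\ge d/2$ or $w(s)=2$. In the remaining cases it is one up to a factor $\log n$; see Theorem~\ref{thm:lower}. We do not close this logarithmic gap or the one at the exceptional point. In those remaining cases we also do not claim optimality among sets that know $(p,A)$ and are honest only over $\G_p^q(A,C)$. For $\beta_-\le d/4$, our bounds do not recover those of \cite{AL} under \eqref{eq:overlap}. Proposition~\ref{prop:lower-needed} shows that no set with our coverage guarantee can.
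\end{remark}

\begin{remark}
The upper bounds use only $0\le Y\le1$ and $\Ep(Y\mid X)=f(X)$. If $\beta_->d/2$, the proof gives coverage conditionally on the design points.
\end{remark}

\subsection{Proof ideas and organization}

We apply the reconstruction separately to three blocks of data. The first gives an adaptive pilot. The other two give independent noisy copies of $f$, and the inner product of their differences from the pilot estimates its squared loss. Section~\ref{sec:main} states the required bounds and deduces Theorem~\ref{thm:main}. Sections~\ref{sec:pilot} and~\ref{sec:lemmas} prove those bounds.

Section~\ref{sec:sharp} contains the lower bounds. Its main construction makes a region of low density indistinguishable from one in which the design lives on tiny islands. Between the islands, $f$ can be changed without affecting the data. The appendix records two Besov estimates.

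\subsection{Conventions}

Constants in $\lesssim$ and $\asymp$ depend only on fixed parameters. We write $Z_n=\OP(a_n)$ uniformly over a class if $\lim_{K\to\infty}\limsup_n\sup\Pp(|Z_n|>Ka_n)=0$, the supremum being over that class. Regression functions are Borel versions with values in $[0,1]$, and confidence sets are measurable random closed subsets of $L^2(dx)$.

Let $\D_j$ be the partition of $\X$ into dyadic cubes of side $2^{-j}$, which we say have level $j$. ``Polynomial'' means of total degree less than $S$. Let $P_j$ be the orthogonal projection onto functions that are polynomial on each cube of $\D_j$. By Lemma~\ref{lem:besov},
\begin{equation}\label{eq:approx}
 \norm{f-P_jf}_2\le B2^{-js}\qquad(f\in\F_s,\ j\ge0),
\end{equation}
with $B$ uniform over compact ranges of $s\in(0,S)$. Equivalence of norms on polynomials gives, for $Q\in\D_j$,
\begin{equation}\label{eq:inverse}
 \sup_Q|P_jh|\lesssim|Q|^{-1}\norm h_{L^1(Q)}\le|Q|^{-1/2}\norm h_{L^2(Q)} .
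\end{equation}

\section{Construction and proof of the main theorem}\label{sec:main}

Take three disjoint blocks $I_0,I_1,I_2$ of $m=\lfloor n/3\rfloor$ observations. In Sections~\ref{sec:main}--\ref{sec:lemmas}, the value $s\in[\beta_-,\beta_+]$ is fixed, and $C<\infty$ unless $s>d/2$. Write
\[
 \bar p=\min\{p,2\},\qquad D=d+\frac{(d-2s)_+}{q-1},\qquad
 \omega_n(s)=\bigl(n^{-s/D}\bigr)^{p/(p+1)}.
\]
For $s\le d/2$, the second entry in \eqref{eq:w} equals $\{(1+1/p)D-2s\}/d$ and is at least $1/p$. For $s>d/2$, we have $\omega_n(s)\le\eps_n(ps)$. In both cases,
\begin{equation}\label{eq:rate}
 \varrho_n(s)=\max\{\eps_n(\bar ps),\omega_n(s)\}\ge n^{-s/d}.
\end{equation}

\subsection{The reconstruction bounds: statements}

We work with one block, indexed by $1,\dots,m$. Fix $\ell=\ell(d,S)$ so that every polynomial $u$ oscillates by at most $\frac12\sup_Q|u|$ on each level-$(j+\ell)$ subcube of any $Q\in\D_j$. If one point $x_R$ is chosen in each such subcube $R$, then
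\begin{equation}\label{eq:norming}
 \sup_Q|u|\le2\max_R|u(x_R)|.
\end{equation}

Let $J$ be the largest integer with $2^{Jd}\le m$. Starting from $\X$, split a cube of level $j<J$ into its $2^d$ children whenever each of its level-$(j+\ell+1)$ subcubes contains a design point. Call the final cubes \emph{leaves}, and let $v(x)$ be the volume of the leaf containing $x$. Note that $v\ge1/n$.

If $\X$ is not split, put $\Pi=0$. Otherwise every leaf of level $j$ has a design point in each of its level-$(j+\ell)$ subcubes. Retain the point of smallest index in each. On each leaf, let $\Pi y$ be the least-squares polynomial fit to the values $y_i$ at the retained points. It is unique by \eqref{eq:norming}. We can write
\begin{equation}\label{eq:Pi}
 \Pi y=\sum_{i=1}^my_i\phi_i,\qquad\norm{\phi_i}_\infty\le2 .
\end{equation}
Here $\phi_i$ is a polynomial on the leaf containing $X_i$ and vanishes elsewhere, and at most $2^{\ell d}$ of the $\phi_i$ are nonzero on any leaf. The bound in \eqref{eq:Pi} follows from \eqref{eq:norming}, because the fitted values for a unit vector have Euclidean norm at most one. For a function $h$, put $\Pi h=\sum_ih(X_i)\phi_i$.

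The next three lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:leaves}
For every density $g$ and $1<p<\infty$, we have $\Ep\norm v_p^p\lesssim n^{-p}\norm{1/g}_p^p$.
\end{lemma}

Given the design, the covariance operator of $P_j\Pi Y$ is dominated by the observed operator
\[
 \Sigma_j=\sum_i(P_j\phi_i)\otimes(P_j\phi_i).
\]
We write $\norm\cdot_{\HS}$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:noise}
There is $c_1=c_1(d,S)\ge1$ such that, for $0\le j\le J$ and $1\le r\le2$,
\[
 \tr\Sigma_j\le c_12^{jd}\norm v_1,\qquad
 \norm{\Sigma_j}_{\HS}\le c_12^{jd/r}\norm v_r .
\]
\end{lemma}

If $s>d/2$, put $J_s=\infty$. Otherwise let $J_s$ be the largest integer with $2^{J_s(d-2s/q)}\le m$, so that $J_s\ge J$. Define
\begin{equation}\label{eq:b}
 \Gamma_s(j)=2^{-jd/2}\sum_{i=j}^{J_s}2^{i(d/2-s)},\qquad
 b_s=\min_{0\le j\le J}\Bigl(\Gamma_s(j)+\bigl|\{v>2^{-jd}\}\bigr|^{1/2}\Bigr).
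\end{equation}
The quantity $b_s$ is observed and does not involve $p$.

\begin{lemma}\label{lem:bias}
\textup{(a)} For $f\in\F_s$ and $g\in\G^q(C)$, there is a function $\Theta\ge1$ of the design points such that
\[
 \norm{\Pi f-f}_2\le\Theta b_s\quad\text{almost surely},\qquad\Ep\Theta^2\lesssim1 .
\]
If $s>d/2$, then $\Theta$ is a constant not depending on $q$ or $C$.

\textup{(b)} Uniformly over $g\in\G_p^q(A,C)$, we have $b_s=\OP(\bar\varrho_n(s))$.
\end{lemma}

\subsection{Pilot construction and error bound}

On $I_0$, put $F=\Pi Y$ and $\sigma_j^2=2c_12^{jd}\norm v_1$. Define
\[
 \widehat\jmath=\min\{0\le j\le J:\norm{P_kF-P_jF}_2\le2\sigma_k\text{ for all }j<k\le J\},
 \qquad\widetilde f=P_{\widehat\jmath}F.
\]
This estimator does not depend on $s$, $p$, or $q$. Write
\[
 e_n(\beta,s)=\max\{\eps_n(\beta),\bar\varrho_n(s)\}.
\]
Section~\ref{sec:pilot} proves the following.

\begin{proposition}\label{prop:pilot}
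Uniformly over $\beta\in[s,\beta_+]$, $f\in\F_\beta$, and $g\in\G_p^q(A,C)$, we have $\norm{\widetilde f-f}_2=\OP(e_n(\beta,s))$.
\end{proposition}

\subsection{A confidence ball for one base smoothness}

On the block $I_H$, $H\in\{1,2\}$, let $j_H$ be the smallest minimizer in
\[
 \tau_H=b_s+\min_{0\le j\le J}\bigl(2^{-js}+\norm{\Sigma_j}_{\HS}^{1/2}\bigr),
\]
and put $F_H=P_{j_H}\Pi Y$. All quantities here are computed from that block. Set
\[
 \tau=\tau_1+\tau_2,\qquad T=\ip{F_1-\widetilde f}{F_2-\widetilde f}.
\]
The following lemma is also proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:cross}
Let $r=f-\widetilde f$. There is a constant $c_2$ such that, for all $n\ge3$, $f\in\F_s$, and $g\in\G^q(C)$,
\[
 Z=\frac{\bigl|T-\norm r_2^2\bigr|}{\tau\norm r_2+\tau^2}
 \quad\text{satisfies}\quad\Ep Z\le c_2 .
\]
\end{lemma}

For $0<\zeta<1$, put $\lambda=c_2/\zeta$ and define the radius by
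\[
 R_{s,\zeta}^2=2T_++(\lambda+1)^2\tau^2 .
\]

\begin{proposition}\label{prop:ball}
For all $n\ge3$, $f\in\F_s$, and $g\in\G^q(C)$,
\[
 \Pp_{f,g}\bigl(\norm{f-\widetilde f}_2\le R_{s,\zeta}\bigr)\ge1-\zeta .
\]
Uniformly over $\beta\in[s,\beta_+]$, $f\in\F_\beta$, and $g\in\G_p^q(A,C)$, we have $R_{s,\zeta}=\OP(e_n(\beta,s))$.
\end{proposition}

\begin{proof}
By Markov's inequality, $Z\le\lambda$ with probability at least $1-\zeta$. On that event,
\[
 \norm r_2^2\le T+\lambda\tau\norm r_2+\lambda\tau^2
 \le T+\tfrac12\norm r_2^2+(\tfrac12\lambda^2+\lambda)\tau^2 ,
\]
and hence $\norm r_2\le R_{s,\zeta}$.

For the size, take the largest $j\le J$ with $2^{j(2s+d/\bar p)}\le n$. Lemmas~\ref{lem:leaves} and~\ref{lem:noise} give $\norm{\Sigma_j}_{\HS}^{1/2}=\OP(\eps_n(\bar ps))$. Also $2^{-js}\lesssim\eps_n(\bar ps)+n^{-s/d}$. By \eqref{eq:rate} and Lemma~\ref{lem:bias}(b), it follows that $\tau=\OP(\bar\varrho_n(s))$. Finally, $T\le\norm r_2^2+Z(\tau\norm r_2+\tau^2)$ with $Z=\OP(1)$, and Proposition~\ref{prop:pilot} bounds $\norm r_2$.
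\end{proof}

\subsection{Assembly of the confidence set}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take the closed ball with center $\widetilde f$ and radius $R_{\beta_-,\alpha}$. It does not involve $p$, $A$, or $\alpha'$, and Proposition~\ref{prop:ball} gives both assertions.

For (ii), write $R_j=R_{s_j,\alpha/N}$. Let $\widehat k$ be the least $j<N$ with $\dist(\widetilde f,\mathcal S_j)\le R_j$, and let $\widehat k=N$ if there is none. The distance to an empty shell is infinite. Report the closed ball with center $\widetilde f$ and radius $\min_{j\le\widehat k}R_j$.

Suppose that $f\in\mathcal S_k$. Then $f\in\F_{s_j}$ for all $j\le k$. With probability at least $1-\alpha$, we therefore have $\norm{f-\widetilde f}_2\le R_j$ for all $j\le k$. On this event $\widehat k\le k$, and the ball contains $f$.

Now let $g\in\G_p^q(A,C)$ and $f\in\mathcal S_k\cap\F_\beta$. If $\widehat k=j<k$, then $f\in\F_{s_{j+1}}$, so
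\[
 L\bar\varrho_n(s_j)\le\dist(f,\mathcal S_j)\le\norm{f-\widetilde f}_2+R_j .
\]
The right side does not depend on $L$. It is $\OP(\bar\varrho_n(s_j))$ by Propositions~\ref{prop:pilot} and~\ref{prop:ball}, since $\eps_n(s_{j+1})=\varrho_n(s_j)$. Hence, for some $L_0$ and all $L\ge L_0$, the limiting supremum of $\Pp(\widehat k<k)$ is at most $\alpha'/2$.

If $\widehat k\ge k$, the radius is at most $R_k=\OP(e_n(\max\{\beta,s_k\},s_k))$. We have $\beta\le s_{k+1}$. For $k<N$ this holds because $f\notin\F_{s_{k+1}}$, and for $k=N$ because $\beta_+\le s_{N+1}$. Thus $\varrho_n(s_k)\le\eps_n(\beta)$, and $R_k=\OP(\eps_n(\beta))$, with an extra factor $\log n$ if $s_k$ is exceptional.
\end{proof}

\section{Proof of the adaptive pilot bound}\label{sec:pilot}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Write $e=e_n(\beta,s)$ and fix $\zeta>0$. By Lemmas~\ref{lem:leaves} and~\ref{lem:bias}, there is $\Lambda\ge1$ such that the event
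\[
 \mathcal E=\{\norm v_p\le\Lambda/n,\ \norm{\Pi f-f}_2\le\Lambda e\}
\]
has probability at least $1-\zeta$, uniformly for large $n$. This event depends only on the design points.

Let $j_*$ be the least integer with $2^{j_*d}\ge(\Lambda+B)^2ne^2$. Uniformly in $\beta$, we have $e\to0$ and $ne^2\ge n^{d/(2\beta_++d)}$. Thus $j_*\to\infty$, and $j_*\le J$ for large $n$. Moreover,
\[
 2^{-j_*\beta}\le(n\eps_n(\beta)^2)^{-\beta/d}=\eps_n(\beta)\le e.
\]
Using \eqref{eq:approx} and $1/n\le\norm v_1\le\Lambda/n$, we obtain on $\mathcal E$ that
\begin{equation}\label{eq:pilot-bias}
 \norm{(I-P_{j_*})\Pi f}_2\le(\Lambda+B)e\le\sigma_{j_*}\le K_\Lambda e
\end{equation}
for a constant $K_\Lambda$.

Let $\xi=F-\Pi f=\sum_i\epsilon_i\phi_i$, where $\epsilon_i=Y_i-f(X_i)$. Given the design, the $\epsilon_i$ are independent, centered, and bounded by one. Hence the quadratic form $\norm{P_k\xi}_2^2$ has conditional mean at most $\tr\Sigma_k\le\sigma_k^2/2$. Its conditional variance is at most
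\[
 2\sum_{i,i'}\ip{P_k\phi_i}{P_k\phi_{i'}}^2=2\norm{\Sigma_k}_{\HS}^2 .
\]
On $\mathcal E$, Chebyshev's inequality and Lemma~\ref{lem:noise} give
\[
 \Pp\bigl(\norm{P_k\xi}_2>\sigma_k\mid X_1,\dots,X_m\bigr)
 \le\frac{8\norm{\Sigma_k}_{\HS}^2}{\sigma_k^4}
 \le2\Lambda^22^{-2kd(1-1/\bar p)}.
\]
Since $\bar p>1$, the sum over $j_*\le k\le J$ tends to zero.

Suppose that $\mathcal E$ holds and $\norm{P_k\xi}_2\le\sigma_k$ for all these $k$. The projections are nested, so for $j_*<k\le J$,
\[
 \norm{P_kF-P_{j_*}F}_2\le\norm{(I-P_{j_*})\Pi f}_2+\norm{P_k\xi}_2\le2\sigma_k .
\]
Thus $\widehat\jmath\le j_*$, and $\norm{\widetilde f-P_{j_*}F}_2\le2\sigma_{j_*}$. By \eqref{eq:pilot-bias},
\[
 \norm{\widetilde f-f}_2\le2\sigma_{j_*}+\norm{P_{j_*}\xi}_2+\norm{(I-P_{j_*})\Pi f}_2+\norm{\Pi f-f}_2
 \le(4K_\Lambda+\Lambda)e .
\]
This holds with probability at least $1-\zeta-o(1)$, and $\zeta$ was arbitrary.
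\end{proof}

\section{Proof of the reconstruction and cross-product lemmas}\label{sec:lemmas}

Let $\Omega_j$ denote the union of the leaves of level $j$.

\subsection{Leaf volumes and covariance}

\begin{proof}[Proof of Lemma~\ref{lem:leaves}]
A leaf of level $j<J$ contains a cube $R\in\D_{j+\ell+1}$ with no design point. By Jensen's inequality, a given $R$ is empty with probability at most
\[
 \exp\Bigl(-m\int_Rg\Bigr)\le\frac1{|R|}\int_Re^{-m|R|g}.
\]
Therefore $\Ep|\Omega_j|\le2^{(\ell+1)d}\int\exp(-m2^{-(j+\ell+1)d}g)$. For $z>0$ we have $\sum_{j\ge0}2^{-jdp}e^{-z2^{-jd}}\lesssim z^{-p}$, as one sees by splitting the sum at $2^{jd}=z$. Hence
\[
 \Ep\norm v_p^p\le2^{-Jdp}+\sum_{j<J}2^{-jdp}\,\Ep|\Omega_j|\lesssim n^{-p}\Bigl(1+\int g^{-p}\Bigr).
\]
Finally, $\int g^{-p}\ge1$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Partition $\X$ into the leaves of level less than $j$ and the remaining cubes of $\D_j$. Each member $R$ of this partition is a union of leaves and has $|R|\ge2^{-jd}$. If $X_i$ lies in a leaf $Q\subseteq R$, then $P_j\phi_i$ is the projection of $\phi_i$ onto the polynomials on $R$. By \eqref{eq:inverse} and \eqref{eq:Pi}, we have $\norm{P_j\phi_i}_2^2\lesssim|Q|^2/|R|$.

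Thus $\Sigma_j$ is an orthogonal direct sum of positive operators, one for each $R$, with traces
\[
 t_R\lesssim\frac1{|R|}\sum_{\text{leaves }Q\subseteq R}|Q|^2=\frac1{|R|}\int_Rv .
\]
Jensen's inequality gives $(\sum_Rt_R^r)^{1/r}\lesssim2^{jd/r}\norm v_r$. The case $r=1$ is the trace bound. For $r\le2$, we have $\norm{\Sigma_j}_{\HS}\le(\sum_Rt_R^2)^{1/2}\le(\sum_Rt_R^r)^{1/r}$.
\end{proof}

\subsection{The bias bound}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
(a) If $\X$ is not split, then $b_s\ge1\ge\norm f_2$. Assume from now on that it is split. Define the seminorms
\[
 [h]_j=\Bigl(\sum_{Q\in\D_j}\max_{X_k\in Q}h(X_k)^2\Bigr)^{1/2},
\]
where an empty maximum is zero. They are nondecreasing in $j$. By \eqref{eq:inverse} and \eqref{eq:approx},
\begin{equation}\label{eq:increments}
 [P_{i+1}f-P_if]_{i+1}\lesssim2^{id/2}\norm{P_{i+1}f-P_if}_2\lesssim2^{i(d/2-s)} .
\end{equation}
We claim that
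\begin{equation}\label{eq:claim}
 2^{-jd/2}[f-P_jf]_j\lesssim\Theta_0\Gamma_s(j)\qquad(0\le j\le J),
\end{equation}
for some $\Theta_0\ge1$ with $\Ep\Theta_0^2\lesssim1$.

If $s>d/2$, the bound in \eqref{eq:increments} is summable, and it also bounds the supremum norm of the increment. Thus $P_if\to f$ almost everywhere, and almost surely at all design points. Summing \eqref{eq:increments} proves the claim with $\Theta_0=1$.

If $s\le d/2$, put $h=f-P_{J_s}f$. By \eqref{eq:inverse}, $\norm h_\infty\lesssim1$. H\"older's inequality and the definition of $J_s$ give
\[
 \Ep[h]_{J_s}^2\le m\int h^2g\lesssim mC\norm h_2^{2(1-1/q)}
 \lesssim2^{J_s(d-2s/q)}2^{-2sJ_s(1-1/q)}=2^{J_s(d-2s)}.
\]
Summing \eqref{eq:increments} over $j\le i<J_s$ proves the claim with $\Theta_0=1+2^{-J_s(d/2-s)}[h]_{J_s}$.

On $\Omega_j$, polynomial reproduction gives $\Pi f-f=\Pi(f-P_jf)-(f-P_jf)$. By \eqref{eq:Pi}, \eqref{eq:approx}, and \eqref{eq:claim},
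\[
 \norm{\Pi f-f}_{L^2(\Omega_j)}\lesssim2^{-jd/2}[f-P_jf]_j+2^{-js}\lesssim\Theta_0\Gamma_s(j).
\]
Since $\Gamma_s(j+1)\le2^{-d/2}\Gamma_s(j)$, the same bound holds on the union of all leaves of level at least $j$. The complement of that union is $\{v>2^{-jd}\}$, and there we use $|\Pi f-f|\lesssim1$. Minimizing over $j$ proves (a), with $\Theta$ a constant multiple of $\Theta_0$.

(b) By Lemma~\ref{lem:leaves}, it suffices to bound $b_s$ on the event $\{\norm v_p\le\Lambda/n\}$, with constants depending on $\Lambda$.

Suppose that $s>d/2$, and let $j$ be the level of a largest leaf. Then $2^{-jd(p+1)}\le\norm v_p^p\lesssim n^{-p}$, so $b_s\le\Gamma_s(j)\lesssim2^{-js}\lesssim\omega_n(s)$.

Suppose that $s\le d/2$, and put $\eta=n^{-1/2}\Gamma_s(0)$. If $s<d/2$, then
\[
 \eta^2\asymp n^{-1+(d-2s)/(d-2s/q)}=n^{-2s/D}.
\]
If $s=d/2$, then $\eta\asymp n^{-1/2}\log n$. With $z=2^{jd}/n$, we have
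\[
 \Gamma_s(j)\le\eta z^{-1/2},\qquad|\{v>2^{-jd}\}|\le(\Lambda z)^p .
\]
For large $n$ we have $1/n\le\eta^{2/(p+1)}\le1$, so some $0\le j\le J$ gives $z\asymp\eta^{2/(p+1)}$. Hence $b_s\lesssim\eta^{p/(p+1)}$.

Thus $b_s\lesssim\omega_n(s)$ for $s\ne d/2$, and $b_s\lesssim\omega_n(s)\log n$ for $s=d/2$. If $s=d/2$ and $p>2$, the latter is $o(\eps_n(2s))$. Now apply \eqref{eq:rate}.
\end{proof}

\subsection{Conditional moments of the cross-product}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\mathcal H$ be generated by $I_0$ and all design points. Write $F_H=f+u_H+\xi_H$, where $u_H=P_{j_H}\Pi f-f$. Let $\Theta_1,\Theta_2$ be given by Lemma~\ref{lem:bias}(a) on the two blocks, and put $\Theta=\Theta_1+\Theta_2+B$. Then
\[
 \norm{u_H}_2\le\norm{\Pi f-f}_2+B2^{-j_Hs}\le\Theta\tau .
\]
The quantities $r,\tau,j_H,u_H$ are $\mathcal H$-measurable. Given $\mathcal H$, the functions $\xi_1,\xi_2$ are independent and centered. Their covariance operators are dominated by operators of Hilbert--Schmidt norm at most $\tau^2$. Hence, for $\mathcal H$-measurable $h$,
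\[
 \Ep(\ip{\xi_H}h^2\mid\mathcal H)\le\tau^2\norm h_2^2,\qquad
 \Ep(\ip{\xi_1}{\xi_2}^2\mid\mathcal H)\le\tau^4 .
\]
Now expand
\[
 T-\norm r_2^2=\ip r{u_1+u_2}+\ip{u_1}{u_2}+\ip{\xi_1}{r+u_2}+\ip{\xi_2}{r+u_1}+\ip{\xi_1}{\xi_2}.
\]
The conditional mean of the absolute value is at most $2(\Theta+1)\tau\norm r_2+(\Theta+1)^2\tau^2$. Thus $\Ep(Z\mid\mathcal H)\le4\Theta^2$, and $\Ep\Theta^2\lesssim1$.
\end{proof}

\section{Sharpness and necessity of the design conditions}\label{sec:sharp}

In this section, $C_n$ is \emph{honest} over a set $\mathcal T_n$ of pairs $(f,g)$ if $\liminf_n\inf_{\mathcal T_n}\Pp_{f,g}(f\in C_n)\ge1-\alpha$. Fix $0<s<t<S$ and a constant $f_0\in(0,1/2)$ with $2^{J_0S}f_0\le M/2$. Then $f_0\in\F_\beta$ for all $\beta<S$.

\begin{theorem}\label{thm:lower}
Fix $1<p<\infty$, $1<q\le\infty$, $A,C>1$, and $\zeta>0$. Let $\underline\varrho_n=\varrho_n(s)$ if $s\ge d/2$ or $w(s)=2$, and let $\underline\varrho_n=\varrho_n(s)/\log n$ otherwise. There is $\kappa>0$ such that every $C_n$ honest over
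\[
 \bigl(\{f_0\}\cup\{f\in\F_s:\dist(f,\F_t)\ge\kappa\underline\varrho_n\}\bigr)\times\G^q(C)
\]
satisfies
\[
 \liminf_{n\to\infty}\sup_{g\in\G_p^q(A,C)}\Pp_{f_0,g}\bigl(\diam(C_n)>\kappa\underline\varrho_n\bigr)\ge1-2\alpha-\zeta .
\]
\end{theorem}

\subsection{Tools for the lower bounds}

\begin{lemma}\label{lem:reduction}
Let $\pi_0,\pi_1$ be finitely supported priors on $(f,g)$, depending on $n$, each giving mass $1-o(1)$ to $\mathcal T_n$. Suppose that, with probability $1-o(1)$, we have $f=f_0$ and $g\in\G_0$ under $\pi_0$, and $\norm{f-f_0}_2>\delta_n/2$ under $\pi_1$. Suppose also that the two mixture laws of the sample are within total variation $\zeta+o(1)$. If $C_n$ is honest over $\mathcal T_n$, then
\[
 \liminf_{n\to\infty}\sup_{g\in\G_0}\Pp_{f_0,g}\bigl(\diam(C_n)>\delta_n/2\bigr)\ge1-2\alpha-\zeta .
\]
\end{lemma}

\begin{proof}
The event that $C_n$ meets $\{h:\norm{h-f_0}_2>\delta_n/2\}$ has probability at least $1-\alpha-o(1)$ under $\pi_1$. It therefore has probability at least $1-\alpha-\zeta-o(1)$ under $\pi_0$. Intersect it with $\{f_0\in C_n\}$.
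\end{proof}

Fix $\psi\in C_c^\infty((0,1)^d)$ orthogonal to all polynomials of degree less than $S$, with $\norm\psi_2=1$. Let $\psi_Q$ be its translate and dilate to $Q$, with the same supremum norm. For $h=\sum_{Q\in\D_j}a_Q\psi_Q$, we have $\norm h_2^2=\sum_Qa_Q^2|Q|$ and $P_jh=0$. Lemma~\ref{lem:besov} gives
\[
 \norm h_{(s)}\le c_32^{js}\norm h_2,\qquad\dist(f_0+h,\F_t)\ge\norm h_2-B2^{-jt}.
\]
Put $a_*=\min\{M/(4c_3),f_0/\norm\psi_\infty\}$. Given $\delta=\delta_n\to0$, we always take $j$ to be the largest integer with $2^{js}\delta\le a_*$. Thus $2^{-jd}\asymp\delta^{d/s}$. If all $|a_Q|\le a_*$ and $\norm h_2=(1+o(1))\delta$, then
\begin{equation}\label{eq:admissible}
 |h|\le f_0,\qquad\norm{f_0+h}_{(s)}\le\tfrac34M+o(1),\qquad\dist(f_0+h,\F_t)\ge(1-o(1))\delta .
\end{equation}

\begin{lemma}\label{lem:signs}
Fix $g$ and amplitudes $|a_Q|\le a_*$. Let $f=f_0+\sum_Q\theta_Qa_Q\psi_Q$ with independent uniform signs $\theta_Q$. The $\chi^2$ divergence of the mixture from $\Pp_{f_0,g}$ is at most $e^{c_4\Xi}-1$, where $c_4$ is a constant and
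\[
 \Xi=n^2\sum_Qa_Q^4\Bigl(\int_Qg\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Put $z_Q=a_Q^2\int\psi_Q^2g/(f_0(1-f_0))$. With $\theta'$ an independent copy of $\theta$,
\[
 1+\chi^2=\Ep\Bigl(1+\sum_Q\theta_Q\theta_Q'z_Q\Bigr)^n\le\prod_Q\cosh(nz_Q)\le\exp\Bigl(\frac{n^2}2\sum_Qz_Q^2\Bigr).
\]
The base of the $n$th power is nonnegative, being the mean of a product of likelihood ratios.
\end{proof}

\begin{lemma}\label{lem:poisson}
\textup{(a)} Suppose that two priors generate $g=\widetilde g/\int\widetilde g$, where $\int\widetilde g\ge3/4$ with probability $1-o(1)$. Consider the Poisson process of intensity $2n\widetilde g(x)\,dx$ with $\operatorname{Bernoulli}(f(x))$ marks. The total variation between the mixture laws of the sample is at most that between the mixture laws of this process, plus $o(1)$.

\textup{(b)} Let $\mu$ be a probability measure and $\lambda>0$. For a function $|z|\le1$, let $\mathcal L_z$ be the likelihood ratio of the Poisson process of intensity $\lambda(1+z)\mu$ against that of intensity $\lambda\mu$. Let $\nu$ be a difference of two finitely supported priors on $z$. Then, under intensity $\lambda\mu$,
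\[
 \Ep\Bigl(\int\mathcal L_z\,d\nu\Bigr)^2
 =\sum_{i\ge1}\frac{\lambda^i}{i!}\Bigl\lVert\int z^{\otimes i}\,d\nu\Bigr\rVert_{L^2(\mu^{\otimes i})}^2 .
\]
\end{lemma}

\begin{proof}
For (a), the process has at least $n$ points with probability $1-o(1)$. The first $n$ of them in a random order form a sample from $(f,g)$. For (b), we have $\mathcal L_z=e^{-\lambda\int z\,d\mu}\prod_x(1+z(x))$, the product being over the points. Hence $\Ep\mathcal L_z\mathcal L_{z'}=\exp(\lambda\int zz'\,d\mu)$. Expand the exponential.
\end{proof}

\subsection{Sharpness of the adaptation factor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:reduction} with $\delta=2\kappa\underline\varrho_n$. In the first two cases, $\pi_0$ is a point mass and $\pi_1$ is the sign mixture of Lemma~\ref{lem:signs} with the same design. The alternatives are then admissible by \eqref{eq:admissible}.

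\emph{Case 1: $w(s)=2$.} Take $g=1$ and $a_Q=\delta$. Then $\Xi\asymp n^2\delta^{4+d/s}\asymp\kappa^{4+d/s}$, which is small for small $\kappa$.

\emph{Case 2: $s\ge d/2$ and $w(s)=p<2$.} Use one cube $Q\in\D_j$, with $a_Q=2^{jd/2}\delta\le2^{js}\delta\le a_*$. Let $\widetilde g=(|Q|/(A^p-1))^{1/p}$ on $Q$ and $\widetilde g=1$ elsewhere, and let $g=\widetilde g/\int\widetilde g$. For large $n$ we have $\widetilde g\le g\le(1-|Q|)^{-1}$, so $g\in\G_p^q(A,C)$. Now $\Xi^{1/2}\lesssim n\delta^{2+d/(ps)}\asymp\kappa^{2+d/(ps)}$, which is again small.

\emph{Case 3: $s<d/2$ and $w(s)<2$.} Here $\varrho_n(s)=\omega_n(s)$. Take $\kappa=1/2$, so that $\delta=\omega_n(s)/\log n$.

\emph{Scales.} Since $2^{jd}\delta^2\to\infty$, the union $U$ of $\lceil2^{jd}\delta^2/a_*^2\rceil$ cubes of $\D_j$ has $|U|\asymp\delta^2$. Let $h=a\sum_{Q\subseteq U}\psi_Q$, with $a\le a_*$ chosen so that $\norm h_2=\delta$. Put
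\[
 \gamma=\Bigl(\frac{2|U|}{A^p-1}\Bigr)^{1/p},\qquad
 N_0=n^{d/(d-2s/q)},\qquad u=N_0/n=N_0^{2s/(dq)}\ge1 .
\]
Then
\begin{equation}\label{eq:balance}
 uN_0^{-2s/d}=n^{-2s/D}=\omega_n(s)^{2+2/p}.
\end{equation}
Let $k$ be the least integer with $2^{kd}\ge2N_0$. Since $n^{-s/d}=o(\delta)$, we have $k\ge j$ for large $n$.

\emph{Matching moments.} Let $L=\lceil\log n\rceil$ and $x_i=u(i/L)^2$ for $0\le i\le L$. For large $n$, we have $0<\gamma<x_1$. Let $l_i$ be the value at $\gamma$ of the $i$th Lagrange basis polynomial of degree $L$ for these nodes. Then $l_0>0$. For $i\ge1$,
\[
 |l_i|\le\frac\gamma{x_i}\prod_{\substack{1\le r\le L\\r\ne i}}\frac{r^2}{|r^2-i^2|}
 =\frac\gamma{x_i}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac{2\gamma L^2}{ui^2}.
\]
Write $\boldsymbol\delta_x$ for the point mass at $x$. By the interpolation formula, the measures
\[
 \boldsymbol\delta_\gamma+\sum_{i\ge1}(l_i)_-\boldsymbol\delta_{x_i}
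 \qquad\text{and}\qquad
 \sum_{i\ge0}(l_i)_+\boldsymbol\delta_{x_i}
\]
have the same moments of orders $0,\dots,L$. Their common mass is at least one. Normalize them to probability measures $\nu_0$ and $\nu_1$. Each gives mass at most $4\gamma L^2/u$ to $\{x_1,\dots,x_L\}$.

\emph{The designs.} Under $\pi_b$, $b\in\{0,1\}$, let $\widetilde g=1$ off $U$, and give $\widetilde g$ independent constant values with law $\nu_b$ on the level-$k$ cubes in $U$. Let $V$ be the union of those cubes whose value lies in $\{x_1,\dots,x_L\}$. By \eqref{eq:balance},
\[
 \Ep|V|\le4|U|\gamma L^2/u\lesssim N_0^{-2s/d}(\log n)^{-2/p}.
\]
Thus $|V|\le N_0^{-2s/d}(\log n)^{-1/p}$ with probability $1-o(1)$. We check admissibility on this event.

If $q<\infty$, then $\norm{\widetilde g\1_V}_q\le u|V|^{1/q}\to0$. If $q=\infty$, then $\widetilde g\le1$. In both cases $\int\widetilde g\to1$, and $g=\widetilde g/\int\widetilde g$ has $\norm g_q\le1+o(1)<C$. Under $\pi_0$ we also have $\widetilde g\ge\gamma$ on $U$. Hence $\int\widetilde g^{-p}\le(A^p+1)/2$, and $g\in\G_p^q(A,C)$ for large $n$.

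\emph{The regression functions.} Under $\pi_0$, let $f=f_0$. Under $\pi_1$, we have $\widetilde g=0$ on $U\setminus V$. By mollification, choose a smooth $0\le\chi\le1$ that equals one on $V$, has support of volume at most $3^d|V|$, and satisfies $|\partial^{\mathbf a}\chi|\lesssim2^{k|\mathbf a|}$. Put
\[
 f=f_0+h(1-\chi).
\]
Then $0\le f\le1$, and $f=f_0$ wherever $\widetilde g>0$. Since $k\ge j$, we have $\norm{\partial^{\mathbf a}(h\chi)}_2\lesssim2^{k|\mathbf a|}|V|^{1/2}$. Lemma~\ref{lem:besov}(b) gives $\norm{h\chi}_{(s)}\lesssim2^{ks}|V|^{1/2}\to0$. Also $\norm{h\chi}_2\lesssim n^{-s/d}=o(\delta)$. By \eqref{eq:admissible}, it follows that $f\in\F_s$ and $\dist(f,\F_t)\ge(1-o(1))\delta$.

\emph{Indistinguishability.} Pass to Poisson processes by Lemma~\ref{lem:poisson}(a). Under both priors, all marks are $\operatorname{Bernoulli}(f_0)$, the level-$k$ cubes are independent, and the laws agree off $U$. On a cube in $U$, apply Lemma~\ref{lem:poisson}(b) with $\lambda=2nu2^{-kd}\le1$ and the constant function $z=\widetilde g/u-1$. The first $L$ terms vanish, so the total variation on that cube is at most $(L!)^{-1/2}$. The number of cubes is polynomial in $n$. Hence the total variation between the mixtures tends to zero.
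\end{proof}

\begin{remark}
Let $2\alpha+\alpha'<1$. Theorem~\ref{thm:lower} with $s=\beta_-$ shows that the term $\varrho_n(\beta_-)$ in Theorem~\ref{thm:main}(i) is necessary, up to the stated logarithm. With $(s,t)=(s_j,s_{j+1})$, it shows that the $j$th separation radius cannot be $o(\underline\varrho_n)$, because $\eps_n(\beta_+)=o(\underline\varrho_n)$.

The term $\eps_n(\beta)$ is the classical estimation bound, and is needed already for $g=1$. To see this, take $s=\beta$ and $a_Q=\delta=\kappa\eps_n(\beta)$. The Varshamov--Gilbert lemma gives sign alternatives at mutual distance at least $\delta/2$ whose number has logarithm of order $2^{jd}$. Their Kullback--Leibler divergences from $\Pp_{f_0,1}$ are $O(n\delta^2)=O(\kappa^{2+d/\beta}2^{jd})$. By Fano's inequality \cite[Chapter~2]{Ts}, the true one is identified with small average probability when $\kappa$ is small. A set that covers and has diameter below $\delta/2$ would identify it.
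\end{remark}

\subsection{Square integrability of \texorpdfstring{$1/g$}{1/g} is necessary}

\begin{proposition}\label{prop:fixed}
Let $g$ be a fixed density with $\int g^{-2}=\infty$. If $C_n$ is honest over $\F_s\times\{g\}$, then for every $K>0$,
\[
 \liminf_{n\to\infty}\Pp_{f_0,g}\bigl(\diam(C_n)>K\eps_n(2s)\bigr)\ge1-2\alpha .
\]
\end{proposition}

\begin{proof}
Let $\delta=2K\eps_n(2s)$ and fix $\theta>0$. Write $g_Q$ for the average of $g$ on $Q\in\D_j$. By martingale convergence and bounded convergence,
\[
 H_j=\sum_Q|Q|(g_Q+\theta)^{-2}\longrightarrow H(\theta)=\int(g+\theta)^{-2}.
\]
Take $a_Q=\delta H_j^{-1/2}(g_Q+\theta)^{-1}$. Then $\sum_Qa_Q^2|Q|=\delta^2$ and $\max_Qa_Q\to0$, so \eqref{eq:admissible} holds. In Lemma~\ref{lem:signs},
\[
 \Xi\le n^2\delta^42^{-jd}/H_j\lesssim K^{4+d/s}/H_j .
\]
Apply Lemma~\ref{lem:reduction}, and then let $\theta\downarrow0$, so that $H(\theta)\to\infty$.
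\end{proof}

Let $d/2<s<S/2$ and $2\alpha+\alpha'<1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed}, honest adaptation over $[s,2s]$ is possible at a design $g$ if and only if $1/g\in L^2$. A single procedure achieves it at all such designs.

\subsection{The two smoothness thresholds}

For $s\le d/4$, extending coverage to any moment class destroys the factor of two, even at designs satisfying \eqref{eq:overlap}.

\begin{proposition}\label{prop:lower-needed}
Let $s\le d/4$, $0<c<1<C<\infty$, $A>1$, and $1<p<\infty$. If $C_n$ is honest over $\F_s\times\G_p^\infty(A,C)$, then for every $K>0$,
\[
 \liminf_{n\to\infty}\sup_{c\le g\le C}\Pp_{f_0,g}\bigl(\diam(C_n)>K\eps_n(2s)\bigr)\ge1-2\alpha .
\]
\end{proposition}

\begin{proof}
Put $\delta=2K\eps_n(2s)$, $\eta=(\delta/a_*)^2$, $\gamma=\delta^{1/p}$, and $\lambda=2n2^{-jd}$. Since $s\le d/4$, both $\lambda$ and $2^{jd}\lambda^2\eta^2$ are bounded by a constant $K_1$ depending on $K$.

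Fix $\theta>0$ with $1-\theta>\max\{c,1/C,1/A,3/4\}$, and fix an integer $L\ge2$. Let $x_i=1-\theta i/L$ for $0\le i\le L$, and let $l_i$ be the values at $\gamma$ of the Lagrange basis polynomials. Then
\[
 \sum_i|l_i|\le\sum_i\frac{(L/\theta)^L}{i!\,(L-i)!}\le(2e/\theta)^L .
\]
Let $\nu_0$ be uniform on the nodes, and let $\nu_1=\nu_0+\eta(\boldsymbol\delta_\gamma-\sum_il_i\boldsymbol\delta_{x_i})$. For large $n$, this is a probability measure. Under $\pi_b$, give $\widetilde g$ independent values with law $\nu_b$ on the cubes of $\D_j$, and normalize it. On each cube with value $\gamma$, let $f=f_0\pm a_*\psi_Q$ with an independent uniform sign. Elsewhere let $f=f_0$.

Under $\pi_0$, we have $1-\theta\le g\le(1-\theta)^{-1}$. Under $\pi_1$, the fraction of cubes with value $\gamma$ is $\eta(1+o(1))$ with probability $1-o(1)$, because $2^{jd}\eta\to\infty$. On that event, \eqref{eq:admissible} holds. We also have $g\in\G_p^\infty(A,C)$ there, because $\eta\gamma^{-p}\to0$.

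Apply Lemma~\ref{lem:poisson}(b) on one cube, with $\mu$ the law of a uniform point carrying a $\operatorname{Bernoulli}(f_0)$ mark. At a node, $z=x_i-1$. At the value $\gamma$,
\[
 z=\gamma-1\pm\gamma\varphi,\qquad
 \varphi(x,y)=\frac{a_*\psi_Q(x)(y-f_0)}{f_0(1-f_0)},\qquad|\varphi|\le1 .
\]
The difference of the $i$th tensor moments is
\[
 \eta\Bigl(\frac12\sum_\pm(\gamma-1\pm\gamma\varphi)^{\otimes i}-\sum_rl_r(x_r-1)^i\Bigr).
\]
For $i\le L$, the last sum equals $(\gamma-1)^i$. The difference therefore vanishes for $i=1$, and is bounded by $\eta i\gamma$ for $2\le i\le L$. For $i>L$, it is bounded by $2\eta(2e/\theta)^L$.

The null mixture has likelihood ratio at least $1/(L+1)$, because $\nu_0$ gives this mass to $z=0$. Hence the sum over all cubes of the $\chi^2$ divergences is at most
\[
 K_1(L+1)\Bigl(L^2\gamma^2e^{K_1}+4(2e/\theta)^{2L}\sum_{i>L}\frac{K_1^{i-2}}{i!}\Bigr).
\]
This is arbitrarily small if $L$ is chosen large and then $n\to\infty$. The cubes are independent, so Lemmas~\ref{lem:poisson}(a) and~\ref{lem:reduction} finish the proof.
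\end{proof}

For $s\le d/2$, the upper restriction on $g$ cannot be dropped, even if a lower bound is known.

\begin{proposition}\label{prop:upper-needed}
Let $s\le d/2$ and $0<c<1$. There is $\delta>0$ such that every $C_n$ honest over $\F_s\times\{g:g\ge c\}$ satisfies $\liminf_n\Pp_{f_0,1}(\diam(C_n)>\delta)\ge1-2\alpha$.
\end{proposition}

\begin{proof}
For $1\le i\le n^3$, choose $Q_i$ independently and uniformly from $\D_{n+i}$. Let $0\le\chi_i\le1$ be a rescaled smooth bump that equals one on $Q_i$ and is supported in the concentric cube $3Q_i$. These supports have total volume $O(2^{-nd})$, and they are disjoint with probability $1-o(1)$. Put
\[
 g=c+\frac{1-c}{n^3}\sum_i\frac{\1_{Q_i}}{|Q_i|},\qquad f=f_0+a(1-c)-a\sum_i\chi_i ,
\]
replacing $f$ by $f_0$ if the supports are not disjoint. The bumps lie at distinct levels and $s\le d/2$. By Lemma~\ref{lem:besov}(b), $f\in\F_s$ for a small fixed $a>0$. When the supports are disjoint, $\norm{f-f_0}_2\to a(1-c)$.

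Up to total variation $o(1)$, the mixture generates each observation as follows. With probability $c$, the point $X$ is uniform and $Y$ has mean $f_0+a(1-c)$. Otherwise an index $i$ is chosen uniformly, $X$ is uniform on $Q_i$, and $Y$ has mean $f_0-ac$. If $Q_i$ were redrawn at each use, the observations would be exactly independent with law $(f_0,1)$. The two schemes can be coupled to agree unless an index repeats, which has probability at most $1/n$. Apply Lemma~\ref{lem:reduction}.
\end{proof}

\appendix

\section{Besov background}

We use the usual localization, smoothness, and moment properties of the wavelet basis; see \cite{CDV} and \cite[Appendix~A]{AL}. The following consequences are standard.

\begin{lemma}\label{lem:besov}
Let $0<s<S$ and $R=\lceil S\rceil$. The constants below are uniform over compact ranges of $s$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $j\ge0$, we have $\norm{h-P_jh}_2\lesssim2^{-js}\norm h_{(s)}$.
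\item Let $u_j$, $j\ge0$, be smooth functions, finitely many of them nonzero. If $\norm{\partial^{\mathbf a}u_j}_2\le K2^{j(|\mathbf a|-s)}$ for all multi-indices with $|\mathbf a|\le R$, then $\norm{\sum_ju_j}_{(s)}\lesssim K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taylor's theorem on the cubes of $\D_j$ and bounded overlap of the wavelet supports give
\[
 \norm{(I-P_j)\Delta_ih}_2\lesssim\min\{1,2^{(i-j)S}\}\norm{\Delta_ih}_2 .
\]
The same holds for $\Delta_*$ with $i=J_0$. Sum over $i$, using $\norm{\Delta_ih}_2\le2^{-is}\norm h_{(s)}$.

(b) The wavelets annihilate polynomials of degree less than $R$. The Bramble--Hilbert inequality on cubes containing their supports gives $\norm{\Delta_iu}_2\lesssim2^{-iR}\max_{|\mathbf a|=R}\norm{\partial^{\mathbf a}u}_2$. Hence
\[
 \norm{\Delta_iu_j}_2\lesssim K2^{-js}\min\{1,2^{(j-i)R}\},
\]
and the sum over $j$ is $O(K2^{-is})$. The coarse part is bounded by $\sum_j\norm{u_j}_2\lesssim K$.
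\end{proof}

\end{document}
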